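# The Price of a Lipschitz Certificate in LPV State-Space Models with a Finite Scheduling Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directly parameterized *linear parameter-varying* (LPV) models carry a quadratic certificate for their Lipschitz constant. This paper determines how far that certificate must overstate the true constant when the state dimension is free and the coefficients are continuous functions of the current and $L$ past scheduling values. Time is discrete, and the scheduling varies arbitrarily in a compact set. Over plants of all dimensions whose impulse response vanishes beyond lag $N$, the worst-case factor equals the value of a scalar Toeplitz extremal problem. It is infinite for $L<N$, equals Landau's constant for $L=N$, and is $1+(\pi^2/8+o(1))(N/L)^2$ as $L/N\to\infty$. For each fixed contracting plant, the excess is $O(L^{-2})$. One quadratically stable plant, affine in a scalar parameter, attains this order, both for exact representation and for approximation. Hence $L^{-2}$ is also the sharp convergence rate of the path-dependent gain bounds of Lee and Dullerud under arbitrary switching.

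## I. Introduction

A learned dynamical model is often simulated far outside its training data, so a gain bound that holds by construction is valuable. *Direct parameterizations* provide such bounds without constraining the optimizer [1], [2]. Verhoek, Wang and Tóth [3] obtained one for *linear parameter-varying state-space* (LPV-SS) models. It generates the coefficient functions that satisfy a bounded-real *linear matrix inequality* (LMI) with a constant storage matrix.

That LMI is sufficient for the gain bound, but not necessary. Two remedies leave the parameterization intact. One can add states, and one can feed the coefficient network a window of past scheduling values, which is called *dynamic dependence* [4]. We ask how much these remedies recover: which Lipschitz bound must be prescribed before the true plant belongs to the model class? For static networks, the corresponding question was studied in [5].

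The closest earlier work concerns switched systems. Lee and Dullerud [6] proved that storage matrices depending on the last $L$ modes give the exact $\ell_2$-gain as $L\to\infty$; see also [7]. For the *decay rate* of a system of order $n_\mathrm{x}$, the loss is at most a factor $n_\mathrm{x}^{1/(2L+2)}$ [8]. For the *gain*, Philippe et al. [9] give a converse theorem for memoryless storage after scaling the dynamics by $\sqrt{n_\mathrm{x}}$, and conjecture a scaled version for longer horizons. Recent guarantees in [10] concern the cost-to-go of systems without disturbances. We know of no sharp convergence rate or exact worst-case factor for the path-dependent gain bounds.

We provide both, for discrete-time plants under arbitrarily varying scheduling. For plants with a finite impulse response, we find the exact worst-case factor over all dimensions (Theorem 1). For every contracting plant, we show that the excess is $O(L^{-2})$ (Theorem 2). We then construct a single plant for which it has exactly this order (Theorem 3).

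The proofs adapt three known ideas. The upper bounds use localization by overlapping windows, as in spectral theory [11], [12]. The lower bounds test a certificate on operator-valued parameters, as in the theory of diagonal scalings [13]; here, parameters commute if they lie in a common window. The extremal plants are built from Hadamard matrices, which have large Schur multiplier norm [14], and from the observables of the Clauser–Horne–Shimony–Holt experiment [15].

Section II states the problem and Section III solves it. Section IV works out an identification example, and Section V concludes.

*Notation.* The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ is the spectral, $\ell_2$ or induced $\ell_2$ norm. We write $p_{[s,t]}=(p_s,\dots,p_t)$. For $g(z)=\sum_k g_kz^k$, the maximum modulus on the unit circle is $\|g\|_\infty$, and $\mathsf T_L(g)=[g_{i-j}]_{i,j=0}^L$ is the lower triangular Toeplitz matrix of size $L+1$. Finite vectors are extended by zeros. The unit vector $s^n\in\mathbb R^n$ with entries proportional to $\sin\frac{\pi(i+1)}{n+1}$, $0\le i<n$, satisfies
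$$\sum_{i\in\mathbb Z}(s^n_{i+1}-s^n_i)^2=4\sin^2\frac{\pi}{2(n+1)}.\tag{1}$$

## II. Problem Statement

Let $\mathbb P\subset\mathbb R^{n_\mathrm p}$ be nonempty and compact. Every sequence $p\in\mathbb P^{\mathbb Z}$ is admissible. A *model with window* $L$ is
$$\begin{bmatrix}x_{t+1}\\ y_t\end{bmatrix}=W(p_{[t-L,t]})\begin{bmatrix}x_t\\ u_t\end{bmatrix},\qquad W(p_{[t-L,t]})=\begin{bmatrix}A_t&B_t\\ C_t&D_t\end{bmatrix},\tag{2}$$
where $W$ is continuous. Bias terms are omitted because they do not affect increments. The *input-output* (IO) map $G$ assigns to each $p$ the block lower triangular matrix $G_p$ with
$$G_p(t,t)=D_t,\qquad G_p(t,s)=C_tA_{t-1}\cdots A_{s+1}B_s\quad(s<t).$$
We write $G^{(k)}$ for the map that keeps only the blocks with $t-s=k$. The least Lipschitz constant of the model is $\|G\|:=\sup_p\|G_p\|$.

**Definition 1.** Put $\Psi_{t,k}=A_{t-1}\cdots A_{t-k}$, with $\Psi_{t,0}=I$. A model is *contracting* if $\|\Psi_{t,k}\|\le K\alpha^k$ for some $K>0$, $\alpha\in(0,1)$ and all $p,t,k$. It is *quadratically stable* if $A^\top\mathcal YA\prec\mathcal Y$ everywhere, for a constant $\mathcal Y\succ0$. A *plant* is a contracting model with window $0$. It has *memory* $N$ if $G^{(k)}=0$ for all $k>N$.

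**Definition 2.** The class $\mathscr M_L^\gamma$ consists of the IO maps of all models with window $L$, of any finite order, for which some constant $\mathcal X\succ0$ satisfies
$$\begin{bmatrix}\mathcal X&0\\0&\gamma^2I\end{bmatrix}-W^\top\begin{bmatrix}\mathcal X&0\\0&I\end{bmatrix}W\succ0\quad\text{on }\mathbb P^{L+1}.\tag{3}$$

Condition (3) is the one parameterized in [3, Thm. 2], with $p_{[t-L,t]}$ as the scheduling vector. The case $L=0$ is the setting of [3].

**Problem 1.** For a plant $G\neq0$, quantify
$$\gamma_L(G):=\inf\{\gamma>0: G\in\mathscr M_L^\gamma\},\qquad d_L(G):=\inf\{\|G-M\|:M\in\mathscr M_L^{\|G\|}\}.$$

The first number is the bound that must be prescribed to represent the plant. The second is the error that remains when the true Lipschitz constant is prescribed.

**Remark 1.** We use $\gamma_L$ for other IO maps as well, with $\inf\emptyset=\infty$. Both quantities are nonincreasing in $L$. Summing the dissipation inequality (3) gives $\gamma_L(G)\ge\|G\|$. If $G\in\mathscr M_L^\gamma$, then $(\|G\|/\gamma)G\in\mathscr M_L^{\|G\|}$, so
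$$d_L(G)\le\gamma_L(G)-\|G\|.\tag{4}$$

## III. Main Results

We first relate $\gamma_L$ to known LMI bounds. We then treat plants with finite memory, and finally general plants. Lemmas 1–4 are proved in the Appendix.

### A. Extra states and path-dependent storage

Put $q_t=p_{[t-L,t-1]}$. For a plant with coefficient function $W$, the path-dependent test asks for a continuous positive definite function $X$ on $\mathbb P^L$ such that, for all $p$,
$$\begin{bmatrix}X(q_t)&0\\0&\gamma^2I\end{bmatrix}-W(p_t)^\top\begin{bmatrix}X(q_{t+1})&0\\0&I\end{bmatrix}W(p_t)\succ0.\tag{5}$$
For finite $\mathbb P$, this is the test of [6].

**Proposition 1.** *For a plant $G$, condition (5) is feasible for some $\gamma$ if $K\alpha^{L+1}<1$, or if the plant is quadratically stable. Whenever it is feasible for some $\gamma$, its infimal $\gamma$ equals $\gamma_L(G)$, and models of the same order as the plant approach this infimum.*

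*Proof.* The matrix $\Gamma_t=\sum_{k=0}^L\Psi_{t,k}\Psi_{t,k}^\top\succeq I$ depends only on $q_t$, and
$$\Gamma_{t+1}-A_t\Gamma_tA_t^\top=I-\Psi_{t+1,L+1}\Psi_{t+1,L+1}^\top .$$
If $K\alpha^{L+1}<1$, this is positive definite, so $A_t^\top\Gamma_{t+1}^{-1}A_t\prec\Gamma_t^{-1}$. By compactness, a large multiple of $\Gamma_t^{-1}$ solves (5) for large $\gamma$. Under quadratic stability, use $\mathcal Y$ instead.

If $X$ solves (5), the coordinates $X(q_t)^{1/2}x_t$ give a model with window $L$ that satisfies (3) with $\mathcal X=I$.

Conversely, let $Y$ solve (5) at some level $\gamma_Y$. Suppose that a model with state $\zeta$ realizes $G$ and satisfies (3) at level $\gamma$. We may take $\mathcal X=I$. Run the plant and the model from rest with common signals, and let $\mathcal R_q$ be the span of all pairs $(x_t,\zeta_t)$ obtained with $q_t=q$. By linearity, any pair in $\mathcal R_{q_t}$, under any $p_t$ and any common input, produces equal outputs and a successor in $\mathcal R_{q_{t+1}}$. For $\epsilon>0$, define the quadratic form
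$$V_q(x)=\min_{(\xi,\zeta)\in\mathcal R_q}\ (1+\epsilon)|\zeta|^2+(1+\epsilon^{-1})(x-\xi)^\top Y(q)(x-\xi).$$
Propagate a minimizing pair with input $u_t$, and call its output $y'$. The remainder $x_t-\xi$ evolves with zero input and has output $y_t-y'$. Hence
$$\begin{aligned}V_{q_{t+1}}(x_{t+1})-V_{q_t}(x_t)&\le(1+\epsilon)(\gamma^2|u_t|^2-|y'|^2)-(1+\epsilon^{-1})|y_t-y'|^2\\&\le(1+\epsilon)\gamma^2|u_t|^2-|y_t|^2 .\end{aligned}$$
Let $X(q)$ be the matrix of $V_q$ plus $\epsilon Y(q)$. It is bounded and uniformly positive definite. It satisfies (5) with a uniform margin at the level $((1+\epsilon)\gamma^2+\epsilon\gamma_Y^2)^{1/2}$.

To obtain continuity, take a fine, finite, continuous partition of unity on $\mathbb P$. Use its values as probabilities to round each $p_s$ independently to a nearby point $\tilde p_s\in\mathbb P$. By the uniform margin, (5) along $\tilde p$ stays strict when $W(\tilde p_t)$ is replaced by $W(p_t)$. Thus $q\mapsto\mathbb E\,X(\tilde q)$ is a continuous solution. Finally, let $\epsilon\to0$. ∎

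### B. The exact factor for plants with finite memory

Our lower bounds use the following test. An *operator scheduling with window* $L$ assigns to each time $t$ a family $\{E_t(\mathsf p)\}_{\mathsf p\in\mathbb P}$ of mutually orthogonal projectors on a finite-dimensional Euclidean space $\mathcal H$. Each family has finitely many nonzero members and sums to $I$. The families at times $s$ and $t$ must commute whenever $|t-s|\le L$. For the IO map of a model with window $L$, put
$$\hat G(t,s)=\sum_{p_{[s-L,t]}}G_p(t,s)\otimes E_t(p_t)E_{t-1}(p_{t-1})\cdots E_{s-L}(p_{s-L}).\tag{6}$$
Including further times on either side does not change this sum. By Lemma 3, $G\mapsto\hat G$ is linear and multiplicative, and $\|\hat G\|\le\gamma_L(G)$.

For $N\ge1$ and $L\ge0$, define
$$\kappa(N,L):=\sup\{|g(1)|:\ g\in\mathbb R[z],\ \deg g\le N,\ \|\mathsf T_L(g)\|\le1\}.\tag{7}$$

**Theorem 1.** *Every nonzero plant with memory $N$ satisfies*
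$$\gamma_L(G)\le\kappa(N,L)\,\|G\|.$$
*For each infinite compact $\mathbb P$, the supremum of $\gamma_L(G)/\|G\|$ over nonzero quadratically stable plants with memory $N$, of arbitrary state, input and output dimensions, equals $\kappa(N,L)$. The same holds if $\mathbb P$ ranges over all finite sets.*

*Proof.* **Upper bound.** If $L<N$, multiples of $z^N$ show that $\kappa=\infty$. Let $L\ge N$. The functional $\mathsf T_L(g)\mapsto g(1)$, $\deg g\le N$, is well defined and has norm $\kappa$. By the Hahn–Banach theorem, it extends to a functional $T\mapsto\operatorname{tr}(R^\top T)$ on all matrices, where $R$ has nuclear norm $\kappa$. Write $R=\sum_j\lambda_ja^j(b^j)^\top$ with unit vectors $a^j,b^j$ and $\lambda_j\ge0$, $\sum_j\lambda_j=\kappa$. Taking $g=z^k$ gives
$$\sum_j\lambda_j\sum_ia^j_{i+k}b^j_i=1,\qquad0\le k\le N.$$
Thus $G=\sum_j\lambda_jG^{a^j,b^j}$ in the notation of Lemma 2. Lemmas 1(b) and 2 give the bound.

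**A family of plants.** Let $m$ be a power of two. Let $(e_i)$ be the standard basis of $\mathbb R^m$, and let $(f_j)$ be the normalized rows of a Hadamard matrix, so that $|f_j^\top e_i|=m^{-1/2}$. Take $m^2$ modes $p_t=(i_t,j_t)$, input and output space $\mathcal U=(\mathbb R^m)^{\otimes L}$, and the plant
$$\Sigma:\qquad x_{t+1}=e_{i_t}\otimes u_t,\qquad y_t=(I_{\mathcal U}\otimes f_{j_t}^\top)\,x_t.$$
It inserts a tensor factor at the front and removes one at the back. In a series connection of copies of $\Sigma$, the factor $e_{i_s}$ is paired with $f_{j_{s+L+1}}$ by the $(L+1)$-th copy. Therefore
$$\|\Sigma_p\|\le1,\qquad\|\Sigma_p^{L+1}\|\le m^{-1/2}.\tag{8}$$
For an infinite $\mathbb P$, identify the modes with $m^2$ of its points. Extend the coefficient matrices by continuous $[0,1]$-valued bump functions with disjoint supports. This preserves (8).

Fix $g\in\mathbb R[z]$ with $\deg g\le N$ and $g(1)\ne0$. Then $g(\Sigma)$ is a quadratically stable plant with memory $N$.

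**Its true gain.** The Carathéodory–Fejér theorem [16] gives $g=f+z^{L+1}h$, where $f,h$ are rational without poles in the closed unit disk and $\|f\|_\infty=\|\mathsf T_L(g)\|$. In particular, $\|h\|_\infty\le2\|g\|_\infty$. Von Neumann's inequality [17] states that $\|f(T)\|\le\|f\|_\infty$ for such functions and any Hilbert space contraction $T$. With (8), it gives
$$\|g(\Sigma)\|\le\|\mathsf T_L(g)\|+2\|g\|_\infty m^{-1/2}.\tag{9}$$

**Its certified gain.** Fix a horizon $T>N$ and let $\mathcal H=\bigotimes_{s=-L-1}^T\mathcal H_s$ with $\mathcal H_s=\mathbb R^m$. For $0\le t\le T$, let $E_t(i,j)$ act as $e_ie_i^\top$ on $\mathcal H_t$, as $f_jf_j^\top$ on $\mathcal H_{t-L-1}$, and as the identity elsewhere. At other times, assign $I$ to one mode. Families at distinct times share a factor only at distance $L+1$, so this is an operator scheduling with window $L$. Define the unit vectors
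$$\bar e=\frac{1}{\sqrt m}\sum_ie_i,\qquad\bar f=\frac1{\sqrt m}\sum_jf_j,\qquad\Omega=\frac1{\sqrt m}\sum_ie_i\otimes e_i=\frac1{\sqrt m}\sum_jf_j\otimes f_j.$$
For $0\le t\le T$, let $\xi_t\in\mathcal U\otimes\mathcal H$ be the tensor product of

- $\bar e$ on each $\mathcal H_s$ with $s\ge t$;
- $\Omega$ on the pair formed by the $l$-th factor of $\mathcal U$ and $\mathcal H_{t-l}$, for $1\le l\le L$;
- $\bar f$ on each $\mathcal H_s$ with $s<t-L$.

For $0\le t<T$, the block $\hat\Sigma(t+1,t)$ acts in two steps. First it turns $\bar e\in\mathcal H_t$ into $\sum_ie_i\otimes e_ie_i^\top\bar e=\Omega$, shared with the new front factor. Then it turns the copy of $\Omega$ on the back factor and $\mathcal H_{t-L}$ into $\sum_j(f_j^\top\otimes f_jf_j^\top)\Omega=\bar f$. Hence $\hat\Sigma(t+1,t)\xi_t=\xi_{t+1}$.

The response of $g(\hat\Sigma)$ to the input $(\xi_t)_{t=0}^T$ therefore equals $g(1)\xi_t$ for $N\le t\le T$. Lemma 3 yields
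$$\gamma_L(g(\Sigma))^2\ge g(1)^2\,\frac{T-N+1}{T+1}.$$
Let $T\to\infty$, compare with (9), and let $m\to\infty$. The supremum over $g$ is $\kappa(N,L)$. ∎

The constant does not depend on the scheduling set or on any dimension. It can be evaluated by classical function theory.

**Proposition 2.** *We have $\kappa(N,L)=\infty$ for $L<N$, and*
$$\kappa(N,N)=\sum_{k=0}^N\frac1{16^k}\binom{2k}k^2,\tag{10}$$
*which is Landau's constant and is asymptotic to $\pi^{-1}\log N$. For $L\ge N$,*
$$\sec\frac\pi{2\lfloor L/N\rfloor+3}\le\kappa(N,L)\le\Big(1-N^2\sin^2\frac\pi{2(L-N+2)}\Big)^{-1/2},\tag{11}$$
*where the upper bound requires the bracket to be positive. In particular, $\kappa(N,L)=1+(\pi^2/8+o(1))(N/L)^2$ as $L/N\to\infty$.*

*Proof.* The first claim was shown above. Allowing complex coefficients does not change (7): multiply $g$ by a phase to make $g(1)\ge0$, and take real parts of the coefficients. By the Carathéodory–Fejér theorem, $\|\mathsf T_N(g)\|\le1$ exactly when $g_0,\dots,g_N$ are the initial Taylor coefficients of an analytic function bounded by one on the disk. Landau [18] proved that the maximum of $|g_0+\dots+g_N|$ over these functions is the sum in (10).

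For the lower bound in (11), take $g=(1+z^N)/2$. Grouping indices modulo $N$ splits $\mathsf T_L(g)$ into bidiagonal blocks with entries $1/2$. The largest has size $n=\lfloor L/N\rfloor+1$ and norm $\cos\frac\pi{2n+1}$.

For the upper bound, it suffices to bound $\|g\|_\infty/\|\mathsf T_L(g)\|$. Rotating $z$ preserves both norms, so assume $|g(1)|=\|g\|_\infty=1$. The real trigonometric polynomial $F(\theta)=2|g(e^{\mathrm i\theta})|^2-1$ has degree at most $N$, with $|F|\le1=F(0)$. The Bernstein–Szegő inequality $F'^2+N^2F^2\le N^2$ [19, Sec. 5.1] makes $\arccos F$ an $N$-Lipschitz function. Thus $F(\theta)\ge\cos N\theta$ for $|\theta|\le\pi/N$, and on this interval
$$1-|g(e^{\mathrm i\theta})|^2\le N^2\sin^2(\theta/2).$$
This also holds for $\pi/N\le|\theta|\le\pi$, where the right-hand side is at least one. Let $b(z)$ have coefficient vector $s^{L-N+1}$. Since $\deg(gb)\le L$, Parseval's identity and (1) give
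$$\|\mathsf T_L(g)\|^2\ge\frac1{2\pi}\int_{-\pi}^\pi|gb|^2\,d\theta\ge1-N^2\sin^2\frac\pi{2(L-N+2)}.$$
Expanding both sides of (11) gives the last claim. ∎

### C. The sharp rate for a fixed plant

We now drop the assumption of finite memory.

**Theorem 2.** *Let $G$ be a plant and let $K\alpha^{L_0+1}<1$. There is a constant $c_G$ such that, for all $L\ge L_0$,*
$$\gamma_L(G)\le\|G\|+\frac{\pi^2}{2(L+2)^2}\sum_{k\ge1}k^2\|G^{(k)}\|+c_G\alpha^L.\tag{12}$$

*Proof.* The series converges because the plant is contracting. Put $a=s^{L+1}$ and $\varphi_k=\sum_ia_{i+k}a_i$. The triangle inequality and (1) give
$$0\le1-\varphi_k=\frac12\sum_i(a_{i+k}-a_i)^2\le\frac{\pi^2k^2}{2(L+2)^2}.$$
Split the plant as
$$G=G^{a,a}+\sum_{k=1}^L(1-\varphi_k)G^{(k)}+\sum_{k>L}G^{(k)}.$$
Lemma 2 gives $\gamma_L(G^{a,a})\le\|G\|$. Lemma 1(c) gives $\gamma_L(G^{(k)})\le\|G^{(k)}\|$ for $k\le L$.

The last sum has output $C_t\Psi_{t,L}x_{t-L}$. It is the input-to-state map $G^{\mathrm x}$, followed by a delay whose coefficient depends only on $p_{[t-L,t]}$. By Lemma 1, its $\gamma_L$ is at most $K\alpha^L\max_{\mathbb P}\|C\|\,\gamma_{L_0}(G^{\mathrm x})$. Proposition 1 shows that $\gamma_{L_0}(G^{\mathrm x})<\infty$. Adding the bounds proves (12). ∎

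Theorem 1 does not show that this rate is sharp, because its extremal plants grow with $L$. A fixed plant might still converge exponentially. The next result rules out any general rate faster than $L^{-2}$.

**Theorem 3.** *There is a quadratically stable plant $G$ with two inputs, two outputs, affine dependence on $p_t\in[0,1]$ and $\|G\|=1$, such that*
$$\frac{c_1}{(L+1)^2}\le d_L(G)\le\gamma_L(G)-1\le\frac{c_2}{(L+1)^2}\qquad\text{for all }L\ge0,$$
*with constants $c_1,c_2>0$. The same holds for its restriction to the two modes $\{0,1\}$.*

The plant reads a run of about $5\ell$ zeros in $p$ as a coupling of strength proportional to $4^{-\ell}$. It therefore contains a weak noncommuting pair at every time scale, including the scale just beyond any given window.

*Proof.* **Construction.** First let $\mathbb P=\{0,1\}$. Call a time with $p_t=1$ a *marker*. A *cell* is the interval between consecutive markers, and its length is their distance. Put
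$$\sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\sigma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad R_\pm=\tfrac1{\sqrt2}I\mp\sigma_1,\quad S_\pm=\tfrac1{\sqrt2}I\mp\sigma_2.$$
For a length $k\ge1$, let $r(k)=2^{-5-\lfloor k/5\rfloor}$, and define $a(k),b(k),P(k)$ as follows.

| $k\bmod5$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $a$ | $r$ | $0$ | $0$ | $r$ | $r$ |
| $b$ | $r$ | $r$ | $r$ | $0$ | $0$ |
| $P$ | $0$ | $R_+$ | $R_-$ | $S_+$ | $S_-$ |

If $c(k)=CA^{k-1}B$ with $A$ Schur stable, let $\mathcal D[c]$ be the quadratically stable plant
$$x_{t+1}=(1-p_t)Ax_t+p_tBv_t,\qquad y_t=p_tCx_t.$$
At the end of a cell of length $k$, it outputs $c(k)$ times the input at the start of that cell. At all other times its output is zero. With $\beta=5000$, set
$$\Delta=\mathcal D\big[r^2P+(\beta kr^4+6a^2+6b^2)I\big]-12\,\mathcal D[aI]\,\mathcal D[bI],\tag{13}$$
$$(Zv)_t=2(v_t-v_{t-1})+(\Delta v)_t.\tag{14}$$
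Each sequence in (13) is a finite sum of products of a polynomial, a decaying exponential and a periodic sequence. It therefore has a stable realization. Thus $Z$ is a quadratically stable plant with feedthrough $2I$. Lemma 4 shows that $\langle v,Z_pv\rangle\ge0$ for all $p$ and $v$.

Let $G=(I-\eta Z)(I+\eta Z)^{-1}$. Its state matrix is $A_Z-\frac\eta{1+2\eta}B_ZC_Z$, which is quadratically stable for a sufficiently small fixed $\eta>0$. For $u=(I+\eta Z_p)v$,
$$\|G_pu\|^2-\|u\|^2=-4\eta\langle v,Z_pv\rangle.\tag{15}$$
Hence $\|G\|\le1$. For $p\equiv0$, the system is time-invariant with static gain $I$, so $\|G\|=1$.

Now interpolate the two coefficient matrices of $G$ affinely over $[0,1]$. Quadratic stability persists by convexity. Each finite section of $G_p$ is affine in each $p_t$ separately, so the gain remains one. Theorem 2, Lemma 1(a) and (4) give the two inequalities on the right of the statement.

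**An operator scheduling.** Let $L$ be large. Choose the least $\ell\ge1$ for which $r=2^{-5-\ell}$ satisfies $8\beta Lr^2\le1$. Then $32\beta Lr^2>1$, and $k:=5\ell=O(\log L)$. Let $T$ be the least multiple of $k$ with $T\ge L$. For large $L$, we have $T+2k+5\le2L$.

Put $(k_+,k_-,k'_+,k'_-)=(k+1,k+2,k+3,k+4)$. For $i,j\in\{+,-\}$, let $p^{ij}$ be the binary sequence with markers at
$$-k_i,\ 0,\ k,\ 2k,\ \dots,\ T,\ T+k'_j.$$
Let $Q_\pm=(I\pm\sigma_1)/2$ and $Q'_\pm=(I\pm\sigma_2)/2$, acting on $\mathcal H=\mathbb R^2$. Define the projectors as follows.

- For $t<0$, $E_t(\mathsf p)$ is the sum of the $Q_i$ with $p^{ij}_t=\mathsf p$.
- For $0\le t\le T$, the value common to all four sequences is assigned $I$.
- For $t>T$, $E_t(\mathsf p)$ is the sum of the $Q'_j$ with $p^{ij}_t=\mathsf p$.

Since $T\ge L$, this is an operator scheduling with window $L$. For any model with window $L$ and IO map $M$, formula (6) becomes
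$$\hat M=\sum_{i,j}M_{p^{ij}}\otimes Q'_jQ_i,\qquad\text{so}\qquad\|\hat M\|\le4\|M\|.\tag{16}$$

**A test input.** Let $\Omega=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2$. This vector is fixed by both $\sigma_1\otimes\sigma_1$ and $\sigma_2\otimes\sigma_2$. Put $v_t=\phi_t\Omega$, where $\phi$ equals one on $[-k-2,T+k+4]$ and falls linearly to zero over $8r^{-2}$ steps on each side. Then
$$\sum_t(\phi_t-\phi_{t-1})^2=r^2/4,\qquad\|v\|^2=O(L).$$

Along $p^{ij}$, the value $b$ of each cell equals the value $a$ of the next. The first $a$ and the last $b$ are zero. The terms in $a$ and $b$ therefore cancel in the sum of all blocks of $\Delta_{p^{ij}}$, which equals
$$r^2(R_i+S_j)+\beta r^4(k_i+T+k'_j)I.$$
Each term here depends on at most one of $i,j$. Moreover,
$$\sum_iR_i\otimes Q_i=\tfrac1{\sqrt2}I-\sigma_1\otimes\sigma_1,\qquad\sum_jS_j\otimes Q'_j=\tfrac1{\sqrt2}I-\sigma_2\otimes\sigma_2,$$
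and $\Omega^\top(I\otimes Q_i)\Omega=\Omega^\top(I\otimes Q'_j)\Omega=1/2$. Since $\phi=1$ at every marker,
$$\langle v,\hat Zv\rangle=\frac{r^2}4-(2-\sqrt2)r^2+\beta r^4(T+2k+5)\le-\Big(\frac32-\sqrt2\Big)r^2.\tag{17}$$

**The lower bound.** Lemma 3 gives $\hat G(I+\eta\hat Z)=I-\eta\hat Z$, so (15) also holds for $\hat G$ and $\hat Z$. By (16), the input $u=(I+\eta\hat Z)v$ has $\|u\|^2=O(L)$. Since $r^2>1/(32\beta L)$, (17) yields $\|\hat G\|\ge1+cL^{-2}$, with $c>0$ independent of $L$.

Every $M\in\mathscr M_L^1$ has $\|\hat M\|\le1$. By (16),
$$4\|G-M\|\ge\|\hat G-\hat M\|\ge cL^{-2}.$$
This proves the lower bound for large $L$, and monotonicity of $d_L$ extends it to all $L$. Only binary scheduling values were used, so it holds for both scheduling sets. ∎

**Remark 2.** By Proposition 1, Theorems 2 and 3 also describe the test (5). For the two-mode plant, its infimal bound exceeds the true gain at every finite $L$. The least window that gives accuracy $\epsilon$ is $\Theta(\epsilon^{-1/2})$, at which point (5) consists of $2^{\Theta(\epsilon^{-1/2})}$ LMIs.

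## IV. Example

The threshold $L=N$ is visible in an ordinary identification experiment with scalar signals. We compute the best possible fit exactly.

### A. Data-generating system

Let $H$ be the $m\times m$ Hadamard matrix from Theorem 1, with entries $H_{ji}=\sqrt m\,f_j^\top e_i=\pm1$. Take $\mathbb P=\{1,\dots,m\}$ and
$$y_t=H_{p_t,\,p_{t-N}}\,u_{t-N}.\tag{18}$$
The plant stores $e_{p_t}u_t$, delays it by $N$ steps and reads it with a row of $H$. Its Lipschitz constant is one. Lemma 1 gives $\gamma_N(G)=1$ and $\gamma_0(G)\le\sqrt m$.

Let the $p_t$ be independent and uniformly distributed. Let $u$ be zero-mean white noise of unit variance, independent of $p$. The output then has unit variance.

### B. Best achievable fit

Let $L<N$ and $M\in\mathscr M_L^\gamma$. Fix all scheduling values except $p_{t-N}=i$ and $p_t=j$, and write $M_{ji}=M_p(t,t-N)$. Lemma 3 with $E_{t-N}(i)=e_ie_i^\top$ and $E_t(j)=f_jf_j^\top$ gives
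$$\gamma\ge\bar f^\top\hat M(t,t-N)\,\bar e=m^{-3/2}\sum_{i,j}H_{ji}M_{ji}.$$
Thus the random variable $\chi=G_p(t,t-N)M_p(t,t-N)$ has mean at most $\gamma/\sqrt m$. The mean squared output error is at least $\mathbb E(1-\chi)^2$. By Jensen's inequality, the normalized root-mean-square error is at least
$$\max\{0,\ 1-\gamma/\sqrt m\}.\tag{19}$$
The models $\lambda G$ with $0\le\lambda<\gamma/\sqrt m$ belong to $\mathscr M_0^\gamma$, so (19) is the exact infimum.

### C. Comparison of the windows

For $m=2$ and $N=1$, relabel the modes as $\pm1$. Then (18) is
$$y_t=\tfrac12(1+p_t+p_{t-1}-p_tp_{t-1})\,u_{t-1}.$$
With the true bound $\gamma=1$ and window $0$, the error is at least $1-1/\sqrt2\approx29\%$ on noise-free data, whatever the order or the network. With window $1$, its infimum is zero.

For general plants with memory $N=1$, Proposition 2 gives the following worst-case factors.

| Window $L$ | 0 | 1 | 2 | 5 | 11 |
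|---|---|---|---|---|---|
| $\kappa(1,L)$ | $\infty$ | $5/4$ | 1.109 to 1.155 | 1.029 to 1.036 | 1.007 to 1.009 |

## V. Conclusions

We have quantified the cost of the quadratic Lipschitz certificate in discrete-time LPV-SS models under arbitrarily varying scheduling. When the path-dependent test is feasible, extra states do not lower the bound needed to represent a plant. A longer scheduling window does. Over plants with memory $N$ and arbitrary dimensions, the worst-case factor is exactly $\kappa(N,L)$. For a fixed contracting plant, the excess is $O(L^{-2})$, and this order is attained with one affine parameter. We have not determined the best constants for fixed input and output dimensions, or for rate-bounded scheduling.

## Appendix

**Lemma 1.**

*(a) A quadratically stable model with window $L$ has $\gamma_L<\infty$. If it also satisfies the nonstrict version of (3) with $\mathcal X\succeq0$, then $\gamma_L\le\gamma$.*

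*(b) On IO maps with finite $\gamma_L$, the function $\gamma_L$ is absolutely homogeneous, subadditive and submultiplicative.*

*(c) For continuous $F$ and $k\ge0$, the system $y_t=F(p_{[t-L,t]})u_{t-k}$ has $\gamma_L\le\max\|F\|$.*

*Proof.* (a) By compactness, the increment of $x^\top\mathcal Yx$ is at most $-c|x|^2+c'|u|^2$ for some $c,c'>0$. A large multiple of $\mathcal Y$ therefore solves (3) for large $\gamma$. Under the additional assumption, $\mathcal X+\epsilon\mathcal Y$ solves (3) at every level above $(\gamma^2+\epsilon c')^{1/2}$.

We use (a) with the following fact. A block triangular state matrix with quadratically stable diagonal blocks is quadratically stable, because a constant block-diagonal scaling makes the off-diagonal blocks uniformly small. This covers series connections, parallel connections and delay lines.

(b) Homogeneity follows by scaling the output and the storage. Let $V_1,V_2$ be storage functions at levels $\mu_1,\mu_2$. For the parallel connection, use $(\mu_1+\mu_2)(V_1/\mu_1+V_2/\mu_2)$ together with
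$$|y_1+y_2|^2\le(\mu_1+\mu_2)\big(|y_1|^2/\mu_1+|y_2|^2/\mu_2\big).$$
If system 2 drives system 1, use $V_1+\mu_1^2V_2$. Part (a) gives the bounds $\mu_1+\mu_2$ and $\mu_1\mu_2$.

(c) Use a delay line with storage $(\max\|F\|)^2\sum_{i=1}^k|u_{t-i}|^2$ and apply (a). ∎

**Lemma 2.** *For a plant $G$ and unit vectors $a,b\in\mathbb R^{L+1}$, indexed from $0$, put*
$$G^{a,b}=\sum_{k=0}^L\Big(\sum_ia_{i+k}b_i\Big)G^{(k)}.$$
*Then $\gamma_L(G^{a,b})\le\|G\|$.*

*Proof.* Fix $\gamma>\|G\|$. Consider a copy of the plant started from rest at time $s$, with successive inputs $v_0,v_1,\dots$ and outputs $w_0,w_1,\dots$. Let $\mathsf G_i$ be the section of $G_p$ on $[s,s+i-1]$. The matrix $\Theta_i=(\gamma^2I-\mathsf G_i^\top\mathsf G_i)^{1/2}$ is invertible and depends continuously on $p_{[s,s+i-1]}$. Take
$$\zeta_i=\Theta_i\operatorname{col}(v_0,\dots,v_{i-1})$$
as the state at age $i$, with $\zeta_0$ empty. Then $(\zeta_{i+1},w_i)$ is linear in $(\zeta_i,v_i)$, with coefficients continuous in $p_{[s,s+i]}$, and
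$$|\zeta_{i+1}|^2+|w_i|^2=|\zeta_i|^2+\gamma^2|v_i|^2.\tag{20}$$

Start a new copy at every time, and discard it after $L+1$ steps. At time $t$, give the copy of age $i\in\{0,\dots,L\}$ the input $b_iu_t$. Let $y_t$ be the sum of the outputs of these copies with weights $a_i$.

The stacked states form a model with window $L$ and a strictly block triangular state matrix. Summing (20) over the ages and applying the Cauchy–Schwarz inequality gives
$$|x_{t+1}|^2+|y_t|^2\le|x_t|^2+\gamma^2|u_t|^2.$$
The block $(t,t-k)$ of its IO map is $\sum_{i=k}^La_ib_{i-k}\,G_p(t,t-k)$, so the model realizes $G^{a,b}$. Apply Lemma 1(a) and let $\gamma\downarrow\|G\|$. ∎

**Lemma 3.** *Fix an operator scheduling with window $L$. On IO maps of models with window $L$, the map $G\mapsto\hat G$ in (6) is linear and multiplicative, and $\|\hat G\|\le\gamma_L(G)$.*

*Proof.* Linearity is clear. Write $\Pi_{t,s}(p)=E_t(p_t)\cdots E_s(p_s)$. By the commutation assumption, the operators $\Pi_{t,t-L}(p)$, indexed by $p_{[t-L,t]}$, are mutually orthogonal projectors that sum to $I$. For any realization $W$ of $G$ with window $L$, put
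$$\hat W_t=\sum_{p_{[t-L,t]}}W(p_{[t-L,t]})\otimes\Pi_{t,t-L}(p).$$
For $s\le t-L-1$, the product $\Pi_{t,t-L}(p')\,\Pi_{t-1,s}(p)$ vanishes unless $p'$ and $p$ agree on $[t-L,t-1]$. If they agree, it equals $\Pi_{t,s}$ of the merged sequence. By induction,
$$\hat C_t\hat A_{t-1}\cdots\hat A_{s+1}\hat B_s=\hat G(t,s),\qquad\hat D_t=\hat G(t,t).$$
Thus the time-varying system $\hat W_t$ realizes $\hat G$, whichever realization of $G$ was chosen.

The substitution $W\mapsto\hat W_t$ preserves sums and products of coefficient functions. It therefore preserves series connections, which proves multiplicativity. Finally, $\hat W_t$ is an orthogonal direct sum of values of $W$. If $W$ satisfies (3), then $\hat W_t$ satisfies it with $\mathcal X\otimes I$. Summing over time gives $\|\hat G\|\le\gamma$. ∎

**Lemma 4.** *The plant (14) satisfies $\langle v,Z_pv\rangle\ge0$ for all $p\in\{0,1\}^{\mathbb Z}$ and $v\in\ell_2$.*

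*Proof.* By density, let $v$ have finite support. The block $Z_p(t,s)$ depends only on $p_{[s,t]}$, so we may assume that $p$ has finitely many markers $\tau_0<\dots<\tau_\nu$. If there is no cell, then $\Delta_p=0$ and $\langle v,Z_pv\rangle=\sum_t|v_t-v_{t-1}|^2\ge0$.

Otherwise, put $w_n=v_{\tau_n}$. For $1\le n\le\nu$, let $k_n=\tau_n-\tau_{n-1}$, and let $r_n,a_n,b_n,P_n$ be the values at $k_n$. Define
$$\delta_n=w_n-w_{n-1},\qquad\mu_n=|w_n|+|w_{n-1}|,\qquad\varepsilon_n=r_n^2|\delta_n|\mu_n.$$
At the ends, set $b_0=a_{\nu+1}=\varepsilon_0=\varepsilon_{\nu+1}=0$, $w_{-1}=w_0$ and $w_{\nu+1}=w_\nu$. The first term of (14) contributes $\sum_t|v_t-v_{t-1}|^2\ge\sum_n|\delta_n|^2/k_n$. Hence
$$\langle v,Z_pv\rangle\ge\sum_{n=1}^\nu\Big(\frac{|\delta_n|^2}{k_n}+\beta k_nr_n^4\,w_n^\top w_{n-1}+r_n^2\,w_n^\top P_nw_{n-1}\Big)+6\sum_{n=0}^\nu J_n,\tag{21}$$
where
$$J_n=a_{n+1}^2w_{n+1}^\top w_n+b_n^2w_n^\top w_{n-1}-2a_{n+1}b_nw_{n+1}^\top w_{n-1}.$$
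We bound these terms using the nonquadratic function
$$\Phi(w)=\min\{w^\top R_+w,\ w^\top R_-w\}.$$
The matrices $\pm\sigma_1\pm\sigma_2$ have norm $\sqrt2$, so $R_i+S_j\succeq0$. Consequently,
$$-w^\top S_jw\le\Phi(w)\le w^\top R_iw,\qquad|\Phi(w)|\le|w|^2.\tag{22}$$

**Cells.** For every cell,
$$r_n^2\,w_n^\top P_nw_{n-1}\ge b_n^2\Phi(w_n)-a_n^2\Phi(w_{n-1})-2\varepsilon_n.\tag{23}$$
Indeed, $\|R_i\|,\|S_j\|\le2$. If $P_n=R_i$, substitute $w_{n-1}=w_n-\delta_n$ and use (22). If $P_n=S_j$, substitute $w_n=w_{n-1}+\delta_n$ and use (22). If $P_n=0$, then $a_n=b_n=r_n$ and $|\Phi(w_n)-\Phi(w_{n-1})|\le2|\delta_n|\mu_n$.

**Markers.** Abbreviate $a=a_{n+1}$, $b=b_n$, $w=w_n$, $\delta=w_n-w_{n-1}$ and $\delta'=w_{n+1}-w_n$. Expanding gives
$$J_n=(a-b)^2|w|^2+2(a-b)w^\top(a\delta'+b\delta)-a^2w^\top\delta'+b^2w^\top\delta+2ab\,\delta^\top\delta'.$$
The second term is at least $-\frac12(a-b)^2|w|^2-2|a\delta'+b\delta|^2$. Therefore
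$$\begin{aligned}J_n&\ge\tfrac12(a-b)^2|w|^2-a^2|\delta'|(|w|+3|\delta'|)-b^2|\delta|(|w|+3|\delta|)\\&\ge\tfrac12(a-b)^2|w|^2-4\varepsilon_{n+1}-4\varepsilon_n.\end{aligned}$$
Each of $a,b$ is zero or a power of two. If they differ, the smaller is at most half the larger. Thus $|a^2-b^2|\le3(a-b)^2$ in all cases, and (22) gives
$$6J_n\ge(a_{n+1}^2-b_n^2)\Phi(w_n)-24(\varepsilon_n+\varepsilon_{n+1}).\tag{24}$$

**Summation.** Insert (23) and (24) into (21). All terms containing $\Phi$ cancel, leaving
$$\langle v,Z_pv\rangle\ge\sum_{n=1}^\nu\Big(\frac{|\delta_n|^2}{k_n}+\beta k_nr_n^4\,w_n^\top w_{n-1}-50\varepsilon_n\Big).$$
We have $w_n^\top w_{n-1}\ge\mu_n^2/4-|\delta_n|^2/2$. Also, $k\,r(k)^2\le2^{-8}$ for all $k$, so $\beta k_n^2r_n^4\le1$. Since $\beta=5000$, the $n$-th summand is at least
$$\frac{|\delta_n|^2}{2k_n}+1250\,k_nr_n^4\mu_n^2-50\,r_n^2|\delta_n|\mu_n=\frac{\big(|\delta_n|-50k_nr_n^2\mu_n\big)^2}{2k_n}\ge0.\qquad∎$$
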